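# A Short Proof of Completeness and Privacy for Nash Equilibrium Synthesis with Partially Ordered Temporal Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents who seek a Nash equilibrium may not want to disclose their preferences. Probine, Kulkarni, and Topcu gave a protocol for this task in two-player deterministic turn-based games where players can terminate the game and must use proper strategies. Their main theorem states that the protocol finds an equilibrium or rules one out unless a player withdraws, and that a player's replies never determine a given secret. We give a shorter proof for the same protocol. Like the original, it assumes that the protocol's preference generator satisfies four conditions and that the choice among its outputs does not consult the true preference. Completeness follows from two opposite inclusions between a Büchi target and the states of the punishing player. Privacy follows from a single comparison of two runs.

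## I. Introduction

An agent that helps to compute an equilibrium gives away information about what it wants. Refusing to answer does not automatically protect the agent, because a refusal is also a message.

Probine, Kulkarni, and Topcu [9] study this problem for games on graphs with partially ordered preferences on temporal goals. In their protocol, a mediator asks each player for solutions of Büchi games, and a player may withdraw by replying STOP. Their main result [9, Theorem 3] is that the protocol is complete for equilibria in proper strategies and, under an assumption on one subroutine, private.

Much of their completeness proof converts Büchi strategies, which may play forever, into proper strategies, which may not. We observe that both requirements have the same form. A strategy is proper if its owner's states occur finitely often, and it punishes the opponent if the opponent's target occurs finitely often. On the paths that matter, the termination action forces one of these sets to contain the other.

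We reprove the theorem in full, using no result of [9], with three simplifications.

- **Sufficiency.** In [9], a pumping lemma shows that punishment repeats none of the punisher's states. A repetition detector is then added to obtain properness and is shown never to fire. One inclusion replaces these steps.
- **Necessity.** In [9], the deviator's Büchi strategy is repaired, with separate cases for terminating and nonterminating paths. The opposite inclusion shows that an equilibrium strategy already wins against the Büchi objective.
- **Privacy.** The proof in [9] has two cases, each with an induction on the algorithm's memory and a second pass over the replies. We keep its witnesses but index them by the number of answered queries, which leaves one case and three lines of the algorithm to check.

### Related Work

**Equilibria and zero-sum games.** The model, algorithms, and equilibrium construction below come from [9], which contains the only earlier proof of the theorem that we know. That work builds on preference automata [10], proper strategies [8], and synthesis with commonly known preferences [7]. Sustaining a path by threats of punishment is classical; see [3] for games on graphs. Reading an equilibrium as a winning strategy in a zero-sum game is also an established idea [2], as is the fact that an equilibrium gives each player at least their zero-sum value along its path [12]. Our addition is the pair of inclusions that reconciles these ideas with properness.

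**Privacy and refusals.** That refusals can leak secrets is well known in controlled query evaluation [11], [1] and simulatable auditing [6]. The dummy preorders that prevent such leaks here are due to [9]. The guarantee is that both values of the secret remain possible. It differs from the differential privacy studied for equilibrium computation in [5].

## II. Preliminaries

### A. Interaction Model

**Definition 1.** A *game with termination* $G_\tau$ is built from states $S=S_1\sqcup S_2$, an initial state $s_0$, finitely many actions with deterministic transitions, and a labeling $L:S\to\Sigma$. Play takes place on $S\times\{0,1\}$ and starts at $(s_0,0)$. At $(s,0)$ with $s\in S_i$, player $i$ has a *turn*. The player either takes an ordinary action, which leads to some $(s',0)$, or takes the action $\tau$, which leads to the absorbing *terminal* state $(s,1)$.

We write $-i$ for the opponent of player $i$. Paths are infinite and start at the initial state unless we say otherwise. A path *terminates* if it reaches a terminal state, and $\mathsf{Occ}(\rho)$ is the set of states on $\rho$.

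A strategy assigns an action to each history that ends in its owner's turn. It is *memoryless* if it depends only on the current state. A path is *consistent* with a strategy if the owner's moves follow it.

**Definition 2.** A strategy is *proper* if its owner has finitely many turns on every consistent path.

This rephrases [9, Definition 2], which asks that the owner eventually play $\tau$ or that the path eventually avoid the owner's states. Two proper strategies induce a path with finitely many turns, so that path terminates.

### B. Preference Modeling

A finite deterministic semi-automaton $\langle Q,\Sigma,\delta,q_0\rangle$ is known to everyone. If a path visits $(s_0,0),\dots,(s_k,0)$ and then terminates, its *outcome* is $\delta(q_0,L(s_0)\cdots L(s_k))\in Q$. Player $i$ ranks outcomes by a private preorder $E_i$ on $Q$. We write $q'\succ_E q$ if $(q',q)\in E$ and $(q,q')\notin E$.

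## III. Problem Formulation

**Definition 3.** A pair of proper strategies with outcome $q$ is a *Nash equilibrium* (NE) if neither player $i$ can obtain an outcome $q'\succ_{E_i}q$ by switching alone to another proper strategy.

A *secret* is a set $\mathfrak U$ of preorders on $Q$ such that $\mathfrak U$ and its complement $\mathfrak U^c$ are nonempty. The theorem in [9] concerns $\mathfrak U_{xy}=\{E:x\succ_E y\}$ for distinct $x,y\in Q$. Our proof does not use this particular form.

A mediator sends queries to the players. Each reply is a function of the player's preorder and the queries that player has received, and it may be STOP.

**Definition 4.** A protocol is a *privacy-preserving NE synthesis protocol* if it has two properties.

1. *Completeness.* If nobody replies STOP, the mediator can use the replies to build an NE or to conclude correctly that there is none.
2. *Privacy.* For each player, preorder $E$, and query sequence, some preorder in $\mathfrak U$ and some preorder in $\mathfrak U^c$ produce the same replies as $E$.

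## IV. Nash Equilibrium Synthesis

The product game $H_\tau$ has states $(s,q,b)\in S\times Q\times\{0,1\}$ and starts at $(s_0,\delta(q_0,L(s_0)),0)$. An ordinary move from $s$ to $s'$ updates $q$ to $\delta(q,L(s'))$, while $\tau$ only sets $b=1$. The history determines the $Q$-component, so paths and strategies of $G_\tau$ and $H_\tau$ correspond, and we work in $H_\tau$. The outcome of a terminating path is the $Q$-component of its terminal state.

### A. Synthesis from Losing Regions

For a player $i$ and an outcome $q$, define

$$D_i=S_i\times Q\times\{0\},\qquad F_i(q)=\{(s,q',b): q'\succ_{E_i}q\}.$$

Thus $D_i$ consists of player $i$'s turns. A terminating path visits $F_i(q)$ infinitely often exactly when player $i$ strictly prefers its outcome to $q$.

The *losing region* $U_i(q)$ is the set of states from which player $i$ cannot force infinitely many visits to $F_i(q)$. Strategies in this Büchi game need not be proper. A *punishment strategy* is a memoryless strategy $\sigma_{-i}$ of player $-i$ such that every consistent path starting in $U_i(q)$ visits $F_i(q)$ finitely often.

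Punishment strategies exist by memoryless determinacy of Büchi games [4], [13]. The protocol of [9] already presupposes this textbook fact. It is the only outside fact we need, and Appendix A includes a proof.

Queries have the form $(q,r)$, for a region, or $(q,p)$, for a punishment. The truthful answer of player $i$, whose preorder is $E$, is denoted $a(E,q,f)$.

- The answer $a(E,q,r)$ is the set of reachable nonterminal states in $U_i(q)$.
- The answer $a(E,q,p)$ is the Büchi game on $H_\tau$ with target $F_i(q)$, from which the mediator computes $\sigma_{-i}$.

> **Algorithm 1** (the mediator of [9]).
>
> 1. For each $q\in Q$:
>    - Send $(q,r)$ to both players.
>    - If a terminating path $\mathbf u$ with outcome $q$ stays in $U_1(q)\cap U_2(q)$, send $(q,p)$ to both players and return the strategies (1).
> 2. Return **false**.

For $i\in\{1,2\}$ and a history $h$ ending in $z\in D_{-i}$, the returned strategy is

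$$\pi_{-i}(h)=\begin{cases}\text{the next move of }\mathbf u&\text{if }h\text{ is a prefix of }\mathbf u,\\ \sigma_{-i}(z)&\text{if it is not, and }z\in F_i(q),\\ \tau&\text{otherwise.}\end{cases}\tag{1}$$

The replies suffice for the test in Algorithm 1. Indeed, the terminal state of a path with outcome $q$ is absorbing and outside $F_i(q)$, so it always lies in $U_i(q)$.

### B. Completeness of Algorithm 1

**Theorem 1.** *If a terminating path $\mathbf u$ with outcome $q$ stays in $U_1(q)\cap U_2(q)$, then the strategies (1) form an NE that induces $\mathbf u$.*

*Proof.* Both strategies follow $\mathbf u$, so they induce it. Fix $i$, let $F=F_i(q)$, and let $\rho$ be consistent with $\pi_{-i}$. We show that $\rho$ visits both $D_{-i}$ and $F$ finitely often. The first statement makes $\pi_{-i}$ proper, and the second denies player $i$ a profitable deviation.

Both statements hold if $\rho$ terminates outside $F$, so suppose it does not. Then $\rho\ne\mathbf u$. Let $\rho'$ be the suffix of $\rho$ that begins at the last state of its longest common prefix with $\mathbf u$. That state lies in $U_i(q)$. It is a turn of player $i$, since player $-i$ is never the first to leave $\mathbf u$.

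At a later turn outside $F$, player $-i$ would terminate the game outside $F$. Hence

$$\mathsf{Occ}(\rho')\cap D_{-i}\subseteq F.\tag{2}$$

By (1) and (2), $\rho'$ is consistent with $\sigma_{-i}$, so it visits $F$ finitely often. By (2) again, it visits $D_{-i}$ finitely often. ∎

**Theorem 2.** *If an NE induces the path $\mathbf u$ with outcome $q$, then $\mathbf u$ stays in $U_1(q)\cap U_2(q)$.*

*Proof.* Let $(\pi_1,\pi_2)$ be the NE, fix $i$, and let $F=F_i(q)$. Every path $\rho$ consistent with $\pi_{-i}$ satisfies

$$\mathsf{Occ}(\rho)\cap F\subseteq D_{-i}.\tag{3}$$

Otherwise, at some time $t$, the path is at a state of $F$ that is terminal or is a turn of player $i$. Player $i$ could follow $\rho$ up to time $t$ and play $\tau$ on every other history. This strategy is proper and ends the game in $F$, which contradicts equilibrium.

Since $\pi_{-i}$ is proper, (3) shows that every path consistent with it visits $F$ finitely often. If a state of $\mathbf u$ were outside $U_i(q)$, player $i$ could follow $\mathbf u$ to that state and then force infinitely many visits to $F$ against $\pi_{-i}$. So there is no such state. ∎

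**Remark 1.** The appendix of [9] adds to (1) the instruction to play $\tau$ when a state of $D_{-i}$ repeats after a deviation. Theorem 1 covers that version too, because the instruction never applies. Strategy (1) is memoryless after a deviation, so player $i$ could traverse such a cycle forever, contradicting properness.

## V. Privacy Preservation

### A. The Response Function

Each player maintains *dummy* preorders $\Xi_k^+\in\mathfrak U$ and $\Xi_k^-\in\mathfrak U^c$, which are designated to stop at query $k$. The first pair is fixed in advance. For $\mathfrak U_{xy}$, the choice in [9] is the identity relation for $\Xi_1^-$, with $\Xi_1^+=\Xi_1^-\cup\{(x,y)\}$.

Later pairs come from a function $g$, called GenKPrefs in [9], whose dependence on the secret we suppress. The following hypothesis is [9, Assumption 2].

**Assumption 1.** Let $(\mathcal P^+,\mathcal P^-)=g(E,(q_1,\dots,q_n),K,f)$. Put $f_k=r$ for $k<n$ and $f_n=f$. The following hold, with $E'$ ranging over $\mathcal P^+\cup\mathcal P^-$.

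1. $\mathcal P^+\subseteq\mathfrak U$ and $\mathcal P^-\subseteq\mathfrak U^c$, and each has at most $K$ elements.
2. $a(E',q_k,r)=a(E,q_k,r)$ for all $k\le n$.
3. If $f=p$, then $\{q:q\succ_{E'}q_n\}=\{q:q\succ_E q_n\}$, and hence $a(E',q_n,p)=a(E,q_n,p)$.
4. $g(E',(q_1,\dots,q_k),K',f_k)=g(E,(q_1,\dots,q_k),K',f_k)$ for all $k\le n$ and all $K'$.

Write $\Gamma_k=\{\Xi_j^+,\Xi_j^-:j\le k\}$ for the dummies held before query $k$.

> **Algorithm 2** (the response of [9] to the $k$-th query $(q_k,f_k)$, for preorder $E$).
>
> 1. If $E\in\{\Xi_k^+,\Xi_k^-\}$, reply STOP.
> 2. Set $(\mathcal P_k^+,\mathcal P_k^-)=g(E,(q_1,\dots,q_k),k+1,f_k)$.
> 3. If $\mathcal P_k^+\subseteq\Gamma_k$ or $\mathcal P_k^-\subseteq\Gamma_k$, reply STOP.
> 4. Choose $\Xi_{k+1}^+\in\mathcal P_k^+\setminus\Gamma_k$ and $\Xi_{k+1}^-\in\mathcal P_k^-\setminus\Gamma_k$.
> 5. Reply $a(E,q_k,f_k)$.

We make explicit two conventions that the proof in [9] also uses. First, a player's session ends with a STOP or with the answer to a $p$-query. Any later query receives STOP.

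Second, line 4 follows a fixed rule. The rule may inspect the queries, the stored dummies, and $\mathcal P_k^\pm$, but not $E$ itself. Appendix B shows that privacy can fail otherwise.

### B. The Main Theorem

**Theorem 3** ([9, Theorem 3]). *Under Assumption 1 and the two conventions above, the protocol given by Algorithms 1 and 2 is a privacy-preserving NE synthesis protocol.*

*Proof. Completeness.* If nobody replies STOP, all answers are truthful. A returned pair is an NE by Theorem 1. If an NE exists, its path passes the test in Algorithm 1 by Theorem 2, so the algorithm does not return **false**.

*Privacy.* Fix a player, a preorder $E$, and a query sequence. All dummies below refer to the run on $E$. Let $n\ge0$ be the number of queries this run answers at line 5. These are the first $n$ queries, and $f_k=r$ for $k<n$.

Let $E'$ be either of the last two dummies, $\Xi_{n+1}^+$ or $\Xi_{n+1}^-$. By initialization or condition 1, one lies in $\mathfrak U$ and the other in $\mathfrak U^c$. It therefore suffices to show that $E'$ produces the same replies as $E$.

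Algorithm 2 reads its preorder only at lines 1, 2, and 5, so the runs on $E$ and $E'$ can first differ only at one of these lines. Suppose this happens in a round $k\le n$. Then $n\geq1$, so $E'$ was chosen from $(\mathcal P_n^+\cup\mathcal P_n^-)\setminus\Gamma_n$. Apply Assumption 1 to the call of $g$ in round $n$.

- The test at line 1 fails for $E$, which answers query $k$. It fails for $E'$ because $\Xi_k^\pm\in\Gamma_n$.
- Line 2 returns the same sets, by condition 4.
- Line 5 gives the same answer, by conditions 2 and 3.

Hence the runs agree through round $n$, and both then hold the dummies $\Xi_{n+1}^\pm$. If there is a query $n+1$, the run on $E$ replies STOP by the definition of $n$. So does the run on $E'$, either at line 1 or because the session has ended. Every later reply is STOP in both runs. ∎

## VI. Conclusion

We gave a shorter proof of the main theorem of [9] under its original hypotheses. A punisher who terminates whenever that denies the deviator an improvement continues only inside the deviator's target, so punishment implies properness. In an equilibrium, that target can be met only on the punisher's turns, so properness implies punishment. Privacy holds because the last two dummies of a run reproduce its replies.

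## References

[1] J. Biskup and P. Bonatti. Controlled query evaluation for enforcing confidentiality in complete information systems. *International Journal of Information Security*, 3(1):14–27, 2004.

[2] P. Bouyer, R. Brenguier, N. Markey, and M. Ummels. Pure Nash equilibria in concurrent deterministic games. *Logical Methods in Computer Science*, 11(2), 2015.

[3] T. Brihaye, J. De Pril, and S. Schewe. Multiplayer cost games with simple Nash equilibria. In *Logical Foundations of Computer Science*, pages 59–73, 2013.

[4] N. Fijalkow et al. Games on graphs. arXiv:2305.10546, 2023.

[5] M. Kearns, M. M. Pai, A. Roth, and J. Ullman. Private equilibrium release, large games, and no-regret learning. arXiv:1207.4084, 2012.

[6] K. Kenthapadi, N. Mishra, and K. Nissim. Simulatable auditing. In *Principles of Database Systems*, pages 118–127, 2005.

[7] A. N. Kulkarni, J. Fu, and U. Topcu. Nash equilibrium in games on graphs with incomplete preferences. arXiv:2408.02860, 2024.

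[8] S. D. Patek and D. P. Bertsekas. Stochastic shortest path games. *SIAM Journal on Control and Optimization*, 37(3):804–824, 1999.

[9] C. Probine, A. Kulkarni, and U. Topcu. Privacy-preserving Nash equilibrium synthesis with partially ordered temporal objectives. arXiv:2501.16307, 2025.

[10] H. Rahmani, A. N. Kulkarni, and J. Fu. Probabilistic planning with partially ordered preferences over temporal goals. arXiv:2209.12267, 2023.

[11] G. L. Sicherman, W. de Jonge, and R. P. van de Riet. Answering queries without revealing secrets. *ACM Transactions on Database Systems*, 8(1):41–59, 1983.

[12] M. Ummels and D. Wojtczak. The complexity of Nash equilibria in stochastic multiplayer games. *Logical Methods in Computer Science*, 7(3), 2011.

[13] W. Zielonka. Infinite games on finitely coloured graphs with applications to automata on infinite trees. *Theoretical Computer Science*, 200(1–2):135–183, 1998.

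## Appendix

### A. Existence of Punishment Strategies

We specialize the standard fixed-point argument to $H_\tau$. Fix $i$ and $F=F_i(q)$, and let $B$ be the set of states outside $F\cup D_{-i}$. Start from $X_0=\emptyset$, and form $X_{n+1}$ by adding to $X_n$

- each state of $D_{-i}$ with a successor in $X_n$, and
- each state from which every path stays in $B$ forever or until it enters $X_n$.

Iterate until the sets stabilize at $X$. If $S$ is infinite, iterate transfinitely and take unions at limits. The *rank* of a state in $X$ is the stage at which it was added.

Each state of $X\cap D_{-i}$ was added by the first rule, so it has a successor of lower rank. Let $\sigma_{-i}$ choose one, and let it act arbitrarily outside $X$. Every other state of $X$ lies in $B$, and all its successors lie in $X$ with no higher rank. On a path from $X$ consistent with $\sigma_{-i}$, the rank thus never rises, and it drops at each turn of player $-i$. The path eventually stays in $B$, so it visits $F$ finitely often.

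Now take a state outside $X$. The second rule fails there, so player $i$ can steer through $B$, in zero or more moves, to a state $z\in(F\cup D_{-i})\setminus X$. Terminal states outside $F$ lie in $X_1$, so the action $\tau$ gives $D_{-i}\setminus F\subseteq X_2$. Hence $z\in F$.

If $z$ is terminal, player $i$ has won. If $z\in D_i$, player $i$ wins by playing $\tau$. If $z\in D_{-i}$, the first rule fails at $z$, so the next state is outside $X$ and the argument repeats. Player $i$ therefore forces infinitely many visits to $F$. It follows that $X=U_i(q)$ and that $\sigma_{-i}$ is a punishment strategy. ∎

### B. The Choice of Dummies Cannot Be Arbitrary

This example is not needed for Theorem 3. It shows that the convention on line 4 cannot be dropped.

Take $|Q|=3$, the secret $\mathfrak U_{xy}$ with the initial dummies of Section V, and $\delta$ constantly equal to some $q$. All preorders then give the same truthful answer to $(q,r)$. List the three linear orders with $x$ above $y$ and, separately, the three with $y$ above $x$.

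If $f=r$ and every queried state is $q$, let $g$ return the first $\min(K,3)$ entries of each list. Otherwise let it return two empty sets. Assumption 1 holds.

Suppose line 4 selects $E$ itself as the positive dummy whenever it can, and avoids $E$ as the negative dummy whenever it can. Send $(q,r)$ twice. Line 3 never causes a stop, and the only preorders that answer once and then stop are the first two on the first list. Both lie in $\mathfrak U_{xy}$, so these replies reveal the secret.
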